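# Alias Width: Prophecy Translation without Ownership Types, with Matching Lower Bounds for Integer References

Claude

*Autonomous unpublished manuscript*

**Abstract.** RustHorn and its successors verify imperative programs by replacing each reference with a few values, some of which are prophecies. Each of these translations depends on an ownership type system. We ask which patterns of aliasing admit such a translation at all, and introduce a measure on runs, *alias width*, to study this question.

For every k we give one translation that keeps at most k contents per reference and detects exactly the failing runs of width at most k. It applies to first-order programs with recursion, recursive data types and nested references. For programs without alias annotations, a variant checks the width bound itself, so no ownership types, fractions or lifetimes are needed.

For integer references we prove converses. Width is exactly the number of contents per reference needed by an exact local encoding that treats contents parametrically. Without alias annotations, a family of runs has exact local encodings of bounded dimension in linear arithmetic if and only if its width is bounded.

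Finally, a Rust-style exclusivity condition gives width at most 2. Borrowable fractional ownership, with integer cells and reads requiring positive ownership, has maximum width exactly 3. Hence no local parametric encoding by pairs is both sound and complete for it.

**Keywords:** Automated program verification · Prophecy · Aliasing · Ownership types

## 1 Introduction

Ownership types allow a verifier to dispense with the heap. ConSORT [23] uses fractional ownership [4] to associate the current content of a cell with the references that own part of it. An annotation `alias(x = y)` moves this information between references. RustHorn [18] uses Rust's borrowing discipline to represent a mutable reference by a pair: the current content and a prophecy [1] of the content when the borrow ends. Nakayama et al. [20] combine the two disciplines as *borrowable fractional ownership*, again with pairs.

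These encodings are *local*: an operation constrains only the references that it touches. Each covers only the programs accepted by its type system. Thus ConSORT needs alias annotations, RustHorn needs Rust, and the combined system leaves nested references and type inference open. It has not been clear which restrictions come from the type systems and which are inherent in local encodings.

In this paper we remove the type system and measure the aliasing directly. Fig. 1 shows the idea. Each write *issues* one ticket for every later access that will find its value in the cell, including the next write. Each access *claims* one ticket. A reference holds a signed sum of tickets. Copying a reference splits its sum nondeterministically, and a reference may be dropped only when its sum is zero.

```
let x = mkref 0 in   // x: [0]
let y = x in         // x: [0] − [1] − [2],   y: [1] + [2]
x := 1;              // claims [0], issues 2·[1];   x: [1] − [2]
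let a = *y in        // claims [1];                 y: [2]
x := 2;              // claims [1], issues [2];     x: 0
let b = *y in        // claims [2];                 y: 0
assert(a + b = 3)
```
**Fig. 1.** References as signed sums. The ticket [n] belongs to the write of n.

A negative ticket is a prophecy: it promises a write that has not happened yet. Tickets issued and claimed through the same reference cancel in its sum. A mutable borrow may therefore perform any number of writes and still need only two terms, which correspond to RustHorn's pair. The *alias width* of a run is the number of terms per reference that cannot be avoided.

We contribute the following.

1. A translation Tₖ that uses no ownership information and fails exactly when the source has a failing run of width at most k (Theorem 2). It handles recursion, nested references and cyclic heaps.
2. For programs without alias annotations, a translation Cₖ that is safe exactly when the source is safe *and* has width at most k (Theorem 3). The side condition of the method thus becomes part of the same safety problem.
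3. Matching lower bounds for integer references (Theorem 4). They hold for parametric local encodings and, without alias annotations, up to a constant factor for local encodings in linear arithmetic. Unrestricted aliasing has no exact encoding of the latter kind in bounded dimension, even with finitely many global integers.
4. Width bounds for ownership disciplines, formulated as conditions on runs (Theorems 5 and 6). Rust-style exclusivity gives 2. For integer cells whose reads require positive ownership, fractions give 1 and borrowable fractions give 3, which is attained.

The results concern the exactness of reductions. We have not implemented the translations and make no claim about solver performance.

Section 2 fixes the language and Section 3 defines width. Section 4 presents the translations, Section 5 the lower bounds, and Section 6 the ownership disciplines. Sections 7 and 8 cover related and future work. The proofs are in the appendices.

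## 2 Source Language

We use a first-order language with recursive functions, recursive data types and references of any type.

### 2.1 Syntax

```
τ ::= int | ref τ | D
p ::= mkref y | copy x | drop x | read x | swap(x, y) | alias(x₁, x₂)
M ::= (x₁, …, xₙ) | fail | let x = o in M | let x = _ in M
    | ifz x then M₁ else M₂ | let x = C(ȳ) in M
    | match x with {Cᵢ(ȳᵢ) → Mᵢ} | let x̄ = f(ȳ) in M | let x̄ = p in M
```

Here D ranges over data types with constructors C, and `_` is an arbitrary integer. An arithmetic expression o may also test addresses for equality. A program consists of function definitions and a main expression of type `int`, and is simply typed.

Copying and discarding are explicit. Each non-integer variable is consumed at most once on every path, and exactly once if the path returns. Equality tests consume nothing. This convention does not restrict aliasing. The primitives `copy` and `drop` extend to data by structural recursion, and they can be inserted wherever a variable is duplicated or dies.

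### 2.2 Operational Semantics

Evaluation is call-by-value. An execution of a primitive is a *step*, and steps occur at times 1, 2, 3, ….

- `mkref y` at time t allocates a cell with address t and content y, and returns a reference x′ to it.
- `copy x` returns two references to the cell of x, and `drop x` returns nothing.
- `read x` returns a reference x′ to the same cell, together with its content z.
- `swap(x, y)` returns x′ and the old content z, and stores y. Assignment is a swap whose result z is discarded.
- `alias(x₁, x₂)` blocks unless the addresses agree, and returns two references x₁′, x₂′ to that cell.

We call x, or x₁ and x₂, the *operands*. An `alias` step is a *hint*. A hint can always be replaced by an equality test that diverges on failure, although this may increase the width.

A *run* is a finite prefix of an execution. It is *failing* if it reaches `fail`, and a program is *safe* if it has no failing run. A run or program is *hint-free* if it contains no hint, and *flat* if all its cells hold integers.

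A *wire* is an occurrence of a reference, from the step that produces it to the step that consumes it. Constructors, matching and calls only move wires around. Storing y consumes the wires in y, and obtaining z produces a new wire for each address occurrence in z. We always *close* a run by appending a `drop` for every remaining wire. Every wire then has exactly one producer and one consumer. The *graph* of the run is the undirected multigraph whose vertices are steps and whose edges are wires.

## 3 Alias Width

### 3.1 Epochs and Labels

A *write* is a `mkref` or a `swap`. An *access* is a `read` or a `swap`.

A *record* of an address a is a tuple (a, t, t′, v), where t and t′ are integers and v has the content type of a. In a closed run of N steps, a write of v to a at time t *issues* the record (a, t, t′, v). Here t′ is the time of the next write to a, or N+1 if there is none. These records are the *epochs* of the run.

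An access *claims* the epoch of the latest earlier write to its cell. The *terminals* of an epoch are its issuer and its claimers.

Labels are defined inductively. A *label on a value* assigns a label to each address occurrence in that value. A *label on an address* a is a finite formal sum

  e₁⊗(m₁, ℓ₁) + … + eₙ⊗(mₙ, ℓₙ),

where the eᵢ are distinct records of a, each mᵢ is an integer, and ℓᵢ is a label on the value in eᵢ. Terms with entry (0, 0) are omitted, and the remaining terms are *slots*. Labels on a given value form an abelian group under entrywise addition.

The *width* of a label is the largest number of slots in any address label within it, including itself. For integer cells the ℓᵢ are trivial, and labels are the sums of Fig. 1.

### 3.2 Labelling Rules

A *labelling* L of a run gives a label to each wire and an integer multiplicity to each write, subject to Fig. 2. For a value y, we write L(y) for the labels of its wires.

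```
x′ = mkref y                  iss = L(x′)
(x₁, x₂) = copy x             L(x) = L(x₁) + L(x₂)
drop x                        L(x) = 0
(x′, z) = read x              L(x) = L(x′) + clm
(x′, z) = swap(x, y)          L(x) + iss = L(x′) + clm
(x₁′, x₂′) = alias(x₁, x₂)    L(x₁) + L(x₂) = L(x₁′) + L(x₂′)
```
**Fig. 2.** Labelling rules. If the step issues e′ with multiplicity m, then iss = e′⊗(m, L(y)). If it claims e, then clm = e⊗(1, L(z)).

**Definition 1.** The *alias width* wd(ρ) of a run ρ is the least k such that ρ has a labelling in which all labels have width at most k. The width wd(P) of a program is the supremum over its runs.

### 3.3 Characterizations

Width has two descriptions that do not mention labels.

For a flat run, a *routing* chooses, for each epoch, a connected subgraph containing its terminals. Its *congestion* is the largest number of these subgraphs that share a wire.

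For the second description, we arrange the wires of each cell in a tree rooted at the result of its `mkref`. The references x′, x₁, x₂ returned by `read`, `swap` or `copy` are children of the operand. At a hint, xᵢ′ is the child of xᵢ. Suppose that an epoch e was issued by storing yₑ and that a claimer s obtains zₛ. For each position p of an address in that value, the wire zₛ.p is a child of yₑ.p.

Let U(w) be the set of accesses whose operand is w or a descendant of w. For a set U of accesses to a cell and an epoch e of that cell, let far(U, e) consist of the claimers of e that U separates from the issuer. These are the claimers in U if the issuer is outside U, and the claimers outside U otherwise. We say that e *crosses* U if far(U, e) is nonempty.

The *regions* of the run form the least family that contains every U(w) and is closed under

  U ↦ U[e, p] = ⋃ { U(zₛ.p) | s ∈ far(U, e) }.

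In a flat run, the regions are just the sets U(w).

**Theorem 1.**

1. *Every run has a labelling.*
2. *The width of a flat run is the least congestion of a routing.*
3. *A hint-free run has exactly one labelling. Its width is the largest number of epochs that cross a region.*
4. *Extending a hint-free run by one step other than a hint increases its width by at most one.*

The proof is in Appendix A. For example, extend Fig. 1 to j rounds of writing through x and reading through y. All j+1 epochs cross the region of the copy x, so the width is j+1.

## 4 Translation

### 4.1 Target Language

The target is the source language without references, without the restriction on variable use, and with `assume`. A false assumption blocks the execution. An arbitrary value of a data type can be generated by a recursive function.

### 4.2 Translation Rules

Fix k ≥ 1. The translation Tₖ acts homomorphically on integers and data types, and sets

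  ⟦ref τ⟧ = int × (at most k slots of type int × int × int × ⟦τ⟧).

A value of type ⟦τ⟧ represents a source value together with a label of width at most k. The first component of a reference is its address a. A slot (t, t′, m, v̂) represents (a, t, t′, v)⊗(m, ℓ), where v̂ represents v and ℓ. We assume of every guessed value that its slots are nonzero and that the slots of each reference have distinct records.

**Primitives.** A clock t is threaded through the program. Each primitive increments the clock, guesses its results, and assumes its rule from Fig. 2. The addresses of x′, x₁, x₂, x₁′ and x₂′ are as in the source, and a hint assumes that its addresses agree. The content z of an access is guessed.

The records and the multiplicity are also guessed, under the following conditions, where a is the address concerned:

- A write of y issues (a, t, t′, y), for any t′.
- A read of z claims (a, t₁, t₂, z), with t₁ < t < t₂.
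- A swap that obtains z claims (a, t₁, t, z), with t₁ < t.

Each rule says that a signed sum of at most four labels vanishes. This is tested record by record. The multiplicities must cancel, and the inner labels must pass a test of the same kind on structurally smaller values. Finitely many structurally recursive functions implement these tests.

For a non-recursive type, the tests unfold to quantifier-free linear arithmetic. In particular, `ref int` becomes 4k+1 integers, with multiplicity 0 marking an unused slot.

**Failure.** A failure may be reported only after all guesses have been checked. We therefore translate `fail` to *abort*, which drops every reference in the current frame and returns a flag. A caller that receives the flag also aborts. Once the main expression has dropped its references, it executes `fail`. All other constructs are translated homomorphically.

**Checking the width.** The translation Cₖ is Tₖ₊₁ with one more threaded bit. The bit is set when a primitive produces a label of width k+1. After any primitive, if the bit is set and no abort is in progress, the program may choose to abort.

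### 4.3 Soundness and Completeness

**Theorem 2.** *For every program P, the program Tₖ(P) can fail if and only if P has a failing run of width at most k. In particular, if wd(P) ≤ k, then P is safe if and only if Tₖ(P) is safe.*

**Theorem 3.** *For every hint-free program P, the program Cₖ(P) is safe if and only if P is safe and wd(P) ≤ k.*

The proofs are in Appendix B. Summing the labelling rules over a closed run shows that every claimed record was issued. The times then force each access to see the latest write. For Theorem 3, a shortest run of width greater than k has width exactly k+1, so Cₖ(P) can follow it.

A safety proof for Cₖ(P) therefore needs no prior assumption about aliasing. A counterexample exhibits either a real failure or a real run that needs a larger k.

## 5 Optimality

We now consider flat runs. The *shape* of a run records its steps and wires and forgets the stored integers. By Theorem 1(2), width depends only on the shape.

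A *valuation* gives an integer input to each write and an integer output to each access. It is *correct* if every access outputs the input of the latest earlier write to its cell.

**Definition 2.** A *local encoding* of a shape gives each wire a set of states. It gives each step a relation among the states of its incident wires and its input and output. The encoding *accepts* a valuation if some choice of states satisfies all the relations. It is *exact* if it accepts precisely the correct valuations.

- It is *k-parametric* if each state consists of a tag from an arbitrary set and at most k integers, and each relation is invariant under all permutations of ℤ. Permutations act on those integers and on the input and output, and leave tags fixed.
- It is *d-linear* if states lie in ℤᵈ and the relations are definable in Presburger arithmetic.

The relations may depend on the entire shape. They can thus use any types, lifetimes, clocks or pointer analyses that are independent of the stored integers. The encodings of integer references in [18, 20] only copy, guess and equate contents, so they are 2-parametric.

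For such translations, soundness and completeness imply exactness. To see this, take the straight-line program that writes the given inputs and, after its last drop, fails if it has observed the given outputs.

To allow *g global integers*, we add an edge with states in ℤᵍ between each two consecutive steps. The shape ρᴺ runs N disjoint copies of ρ in lock-step: it performs all copies of the first step, then all copies of the second, and so on.

**Theorem 4.** *Let ρ be a flat shape.*

1. *For k ≥ 1, ρ has an exact k-parametric encoding if and only if wd(ρ) ≤ k. In that case it also has an exact (4k+1)-linear encoding.*
2. *If ρ is hint-free and has an exact d-linear encoding, then wd(ρ) ≤ d.*
3. *If ρ is hint-free and, for fixed d and g, every ρᴺ has an exact d-linear encoding with g global integers, then wd(ρ) ≤ d.*

The proof is in Appendix C. The encodings in part 1 are those induced by Tₖ. Thus one fixed translation needs no more contents per reference than a parametric encoding designed for the particular shape.

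**Corollary 1.** *For a set of flat hint-free shapes, the following are equivalent:*

- *The widths are bounded.*
- *For some k, all members have exact k-parametric encodings.*
- *For some d, all members have exact d-linear encodings.*

*Moreover, there are no d and g such that every flat hint-free shape has an exact d-linear encoding with g global integers.*

The last assertion follows from part 3 and the example after Theorem 1.

## 6 Ownership Disciplines

We formulate each discipline as a condition on runs, so that the bounds do not depend on how the condition is enforced.

### 6.1 Exclusive Borrowing

A set U of accesses to a cell is *exclusive* if the other accesses to that cell satisfy two conditions:

- **(E1)** No swap outside U occurs between two accesses in U.
- **(E2)** No read outside U occurs between two swaps in U.

A cell *respects borrowing* if U(w) is exclusive for each of its wires w and the following also holds:

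- **(E3)** If w is stored and w′ is a child of w produced by a `read`, then every access in U(w′) strictly precedes every swap in U(w).

These conditions are modelled on Rust's aliasing rules [10, 24]. Condition (E3) makes `read` yield a shared view of a stored reference. To mutate through a stored reference, a program takes it out with `swap`. We do not formalize a compilation from Rust.

**Theorem 5.** *Suppose that every cell of a hint-free run either respects borrowing or is written at most twice, counting its allocation. Then the run has width at most 2.*

References may be nested, and the two kinds of cells may be mixed. The second kind may be aliased arbitrarily. It includes backpatched cycles and the links of a queue that has pointers to both ends and never reuses a node. By Theorem 3, C₂ is sound and complete for hint-free programs whose runs satisfy the hypothesis.

### 6.2 Borrowable Fractional Ownership

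We restate the rules of [20] for flat runs. A lifetime is identified with the non-integer time at which it ends, possibly after the run.

The type (α; r; β, s) has lifetime α and ownership r ≥ 0, and lends s ≥ 0 until β. If s > 0, we require β < α. If s = 0, we write (α; r). Types add commutatively by

  (α; r₁+r₂; β, s₁+s₂) = (α; r₁; β, s₁) + (α; r₂; β, s₂),

  (α; r+s) = (α; r; β, s) + (β; s).

A run is *fractionally typed* if its wires can be given types as follows.

- A new wire's type mentions only lifetimes that have not ended. The wire is consumed before its own lifetime ends.
- At time β, a type (α; r; β, s) becomes (α; r+s).
- `mkref` produces a type (α; 1), and `copy` splits a type into two summands. A hint adds two types and splits the sum again.
- `read` requires r > 0 and `swap` requires r = 1. Both preserve the type. Any wire may be dropped.

The condition r > 0 is the variant mentioned in a footnote of [20]. Their default permits reads with zero ownership but translates them to arbitrary integers.

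**Theorem 6.** *Every fractionally typed run has width at most 3, and at most 1 if nothing is ever lent. Some straight-line program typable in the system of [20] has a fractionally typed run of width 3.*

Theorems 5 and 6 are proved in Appendix D. The three contents are the current one, the one at the end of the loan, and the one at the end of the reference's own lifetime.

**Corollary 2.** *T₃ is sound and complete for flat programs, including recursive ones, whose runs are fractionally typed. Some fractionally typed shape has no exact 2-parametric encoding, even if assignments do not return the old content.*

*Remark 1.* Corollary 2 leaves room for an encoding by pairs that is sound but incomplete. However, the translation rules in the arXiv version of [20] are not sound as stated. The source program in Fig. 3 reads 0 and fails. In its translation, x receives the prophecy of z, which is resolved to 1 only after x has been read. The target is safe, contrary to Theorem 2 of that paper.

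```
newlft α in newlft β in
let x = mkref 0 in  // x:(α;1)                  x = (0,p₁)
let y = x in        // x:(α;½;β,½), y:(β;½)     y = (0,p₂)
let z = x in        // x:(α;0;β,½), z:(α;½)     z = (0,p₃), x = (p₃,p₁)
endlft β;           // x:(α;½)                  assume 0 = p₂
let v = *x in       //                          v = p₃
alias(x = z);       // x:(α;0), z:(α;1)         z = (p₃,p₃), x = (p₃,p₁)
z := 1;             //                          z = (1,p₃)
endlft α;           //                          assume 1 = p₃, p₃ = p₁
assert(v = 1)
```
**Fig. 3.** A program in the syntax of [20], its types, and the effect of their translation.

## 7 Related Work

The closest works are ConSORT [23], RustHorn [18] and their combination by Nakayama et al. [20], whose fractional rules we use in Section 6.2. RustHorn is sound and complete for a core of Rust. Its technique has been developed in RustHornBelt [16], Creusot [5] and Thrust [21], and adapted to annotated low-level code by Priya and Gurfinkel [22]. Fujiwara et al. [7] extend fractional ownership verification to nested arrays. All of these rely on ownership information. We know of no earlier characterization of the aliasing that such encodings can handle.

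Nagatomi et al. [19] encode channels by unbounded lists of timestamped future messages. Matsushita and Ishii [17] model borrowing by histories. Our labels are related to both, but they are signed, and cancellation is what keeps them bounded.

Esen, Rümmer and Weber [6] give sound and complete encodings of arbitrary heaps using time-indexed uninterpreted predicates. Those predicates connect different executions, so their encodings are not local in our sense. Corollary 1 shows that a fixed number of integers per reference and of global integers, under linear constraints, cannot replace them. Wolff et al. [25] reconcile aliases by comparing an updated pointer with the other pointer variables. That is also non-local, since it touches references other than the operands.

Several proof ideas come from elsewhere. Balancing timestamped reads against writes is the principle of offline memory checking [2], and counting repeated reads by multiplicities appears in lookup arguments [9]. Lal and Reps [12] guess a bounded number of states and validate them later. Bouajjani et al. [3] check a bound on executions by searching for a minimal violation. Madhusudan and Parlato [14] explain many decidability results by a graph parameter of runs. Our lower bounds use renaming as in data independence [13, 26], and the cut-and-paste argument of communication complexity [11]. Connecting the users of each shared object while minimizing congestion also occurs in distributed data management [15].

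## 8 Conclusion and Future Work

One family of prophecy translations handles all programs of bounded alias width and, in the absence of hints, can verify that bound itself. For integer references, width is exactly what a parametric local encoding requires. Ownership disciplines can then be compared by the width they guarantee, and combining fractions with borrowing costs more than either does alone.

Three theoretical questions remain: lower bounds for nested references, arithmetic lower bounds in the presence of hints, and checking the width of programs with hints. It also remains to measure how well existing solvers find invariants for the translated programs.

## References

1. Abadi, M., Lamport, L.: The existence of refinement mappings. Theor. Comput. Sci. (1991)
2. Blum, M., Evans, W., Gemmell, P., Kannan, S., Naor, M.: Checking the correctness of memories. Algorithmica (1994)
3. Bouajjani, A., Enea, C., Ji, K., Qadeer, S.: On the completeness of verifying message passing programs under bounded asynchrony. CAV (2018)
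4. Boyland, J.: Checking interference with fractional permissions. SAS (2003)
5. Denis, X., Jourdan, J.-H., Marché, C.: Creusot: a foundry for the deductive verification of Rust programs. ICFEM (2022)
6. Esen, Z., Rümmer, P., Weber, T.: Sound and complete invariant-based heap encodings. arXiv:2504.15844
7. Fujiwara, Y., Matsushita, Y., Suenaga, K., Igarashi, A.: Ownership refinement types for pointer arithmetic and nested arrays. arXiv:2604.22361
8. Ginsburg, S., Spanier, E.H.: Semigroups, Presburger formulas, and languages. Pacific J. Math. (1966)
9. Haböck, U.: Multivariate lookups based on logarithmic derivatives. Cryptology ePrint Archive (2022)
10. Jung, R., Dang, H.-H., Kang, J., Dreyer, D.: Stacked Borrows: an aliasing model for Rust. POPL (2020)
11. Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)
12. Lal, A., Reps, T.: Reducing concurrent analysis under a context bound to sequential analysis. Formal Methods Syst. Des. (2009)
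13. Lazić, R., Nowak, D.: A unifying approach to data-independence. CONCUR (2000)
14. Madhusudan, P., Parlato, G.: The tree width of auxiliary storage. POPL (2011)
15. Maggs, B., Meyer auf der Heide, F., Vöcking, B., Westermann, M.: Exploiting locality for data management in systems of limited bandwidth. FOCS (1997)
16. Matsushita, Y., Denis, X., Jourdan, J.-H., Dreyer, D.: RustHornBelt: a semantic foundation for functional verification of Rust programs with unsafe code. PLDI (2022)
17. Matsushita, Y., Ishii, H.: Pure Borrow: Linear Haskell meets Rust-style borrowing. arXiv:2604.15290
18. Matsushita, Y., Tsukada, T., Kobayashi, N.: RustHorn: CHC-based verification for Rust programs. ESOP (2020)
19. Nagatomi, T., Katsura, M., Kobayashi, N., Matsushita, Y., Sakayori, K.: Prophecy-based automated verification of message-passing programs. CONCUR (2026)
20. Nakayama, T., Matsushita, Y., Sakayori, K., Sato, R., Kobayashi, N.: Borrowable fractional ownership types for verification. VMCAI (2024); arXiv:2310.20430
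21. Ogawa, H., Sekiyama, T., Unno, H.: Thrust: a prophecy-based refinement type system for Rust. PLDI (2025)
22. Priya, S., Gurfinkel, A.: Ownership in low-level intermediate representation. FMCAD (2024)
23. Toman, J., Siqi, R., Suenaga, K., Igarashi, A., Kobayashi, N.: ConSORT: context- and flow-sensitive ownership refinement types for imperative programs. ESOP (2020)
24. Villani, N., Hostert, J., Dreyer, D., Jung, R.: Tree Borrows. PLDI (2025)
25. Wolff, S., et al.: Arithmetizing shape analysis. arXiv:2408.09037
26. Wolper, P.: Expressing interesting properties of programs in propositional temporal logic. POPL (1986)

## A Proof of the Characterizations (Theorem 1)

### A.1 Conservation

The following lemma does not assume that the issued and claimed records are the true epochs.

**Lemma 1.** *Consider a finite sequence of steps in which each wire is produced once and consumed once. Suppose that Fig. 2 holds for some choice of issued and claimed records. Then, for every record e,*

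  Σ { (mₛ, L(yₛ)) | s issues e } = Σ { (1, L(zₛ)) | s claims e }.

*Proof.* Let cₑ(ℓ) be the sum of the entries of all slots with record e in ℓ, at any depth. Formally, cₑ sums over address occurrences and slots, and

  cₑ(f⊗(m, ℓ)) = (m, ℓ) + cₑ(ℓ) if f = e, and cₑ(f⊗(m, ℓ)) = cₑ(ℓ) otherwise.

By induction on depth, cₑ is additive. Apply it to the rule of a step. The terms cₑ(L(y)) and cₑ(L(z)) that arise from iss and clm account for the wires in y and z. Hence the sum of cₑ over the consumed wires, minus its sum over the produced wires, is

  [the step claims e]·(1, L(z)) − [the step issues e]·(m, L(y)),

where a bracket is 1 if its condition holds and 0 otherwise. Now sum over all steps. Each wire appears once with each sign, so the total is zero. ∎

### A.2 Main Proof

For an access s, let ∂s be its clm minus its iss, taking iss = 0 for a read. For a set U of accesses to one cell, let ∂U be the sum of ∂s over s ∈ U.

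**Existence and uniqueness.** By Lemma 1, every labelling satisfies

  (mₑ, L(yₑ)) = Σ { (1, L(zₛ)) | s claims e }  (1)

for every epoch e. In a hint-free run, equation (1) and the rules other than that for `mkref` express the label of each wire in terms of wires consumed strictly later. Backward induction on the time of consumption gives uniqueness.

Conversely, in any run, define labels by these recurrences, putting L(xᵢ) = L(xᵢ′) at hints. The label of a wire is then the sum of the labels of its children, plus ∂s if the wire is the operand of an access s. Therefore

  L(w) = ∂U(w).  (2)

It remains to check the rule for `mkref`. At the root of a cell, U(w) contains all accesses to the cell. By (1), the claims of each epoch issued by a swap cancel its issue. The claims of the first epoch sum to the iss of the `mkref`, as required. This proves part 1 and the uniqueness in part 3.

**Part 2.** In a flat run, the coefficients of an epoch e in a labelling form an integer flow on the graph. Each claimer absorbs one unit, and the flow is conserved at all steps other than the terminals. Consider the subgraph of wires with nonzero coefficient, retaining all vertices. A component that contains a claimer must contain the issuer, as we see by summing the flow equations over it. The component of the issuer therefore contains all terminals. This gives a routing whose congestion is at most the width of the labelling.

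Conversely, take a routing. For each epoch, send one unit from the issuer to each claimer along a path in the chosen subgraph. Count a wire positively if the path traverses it from producer to consumer, and negatively otherwise. These coefficients satisfy Fig. 2, and a wire has slots only for epochs routed through it.

**Part 3.** By (1), the entry of e in ∂U is

  ± Σ { (1, L(zₛ)) | s ∈ far(U, e) },

with the negative sign exactly when the issuer lies in U. The slots of ∂U are therefore precisely the epochs that cross U.

For a fixed p, the wires zₛ.p are siblings, so their sets U(zₛ.p) are disjoint. By (2), the label at position p inside the slot e is ±∂(U[e, p]). Induction on depth now shows that every address label occurring in the labelling is ±∂U for a region U. It also shows that every nonempty region occurs in this way. The claim follows.

**Part 4.** Let ρ′ extend ρ by a step s before closing. Identify epochs by their issuers. Closing drops do not affect regions.

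We claim that if U is a region of ρ′, then U∖{s} is empty or is a region of ρ. For U = U(w) this is immediate, because old wires keep their parents and the wires produced by s have no accesses.

Now consider U[e, p]. If s issues e, this set is empty. Otherwise, far(U, e)∖{s} computed in ρ′ equals far(U∖{s}, e) computed in ρ. If s claims e, its contribution U(zₛ.p) is empty. Hence U[e, p]∖{s} equals (U∖{s})[e, p] computed in ρ. The claim follows by induction.

If e crosses U in ρ′ but does not cross U∖{s} in ρ, then far(U, e) = {s}. A step claims at most one epoch, so part 3 gives the bound. ∎

## B Proof of Soundness and Completeness (Theorems 2 and 3)

**Lemma 2.** *Consider a sequence of translated primitives whose assumptions hold and in which each wire is produced once and consumed once. Every access returns the value of the latest earlier write to its address. The resulting run has a labelling whose labels have the same widths as the guessed ones.*

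*Proof.* The first components in Lemma 1 show that every claimed record was issued. Its issuer is the step at its start time, which precedes the claim.

Fix an address a that is accessed or written. It has a write, and we list its writes at times t₀ < … < tₙ. The first cannot be a swap, because a swap claims a record of an earlier write to a. It is therefore the unique `mkref` with address a, and the others are swaps.

For j ≥ 1, the swap at tⱼ claims the record issued at some tᵢ with i < j. This record has end time tⱼ, so the map j ↦ i is injective. Induction on j gives i = j−1. Thus every issued record of a except the last has its true end time.

A read at time t claims a record that starts before t and ends after t. This must be the record of the latest write before t. All accesses therefore return the correct values.

The last record of each cell may differ from the true epoch, but only in its end time. Exchange these two records throughout all labels, for every cell. This permutation preserves addition and width, and fixes the other issued records. It yields the required labelling. ∎

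*Proof of Theorem 2.* Suppose that Tₖ(P) fails. The abort has dropped every remaining wire, so Lemma 2 applies. Erase the labels. Since each guessed content equals the heap content, induction on the execution shows that P follows the same path and reaches `fail`. The run has a labelling of width at most k.

Conversely, take a failing run with such a labelling. Let the target make the same nondeterministic choices and guess the true contents, epochs, multiplicities and labels. All labels are representable and all assumptions hold, including those of the closing drops. The target therefore fails. ∎

*Proof of Theorem 3.* Suppose that Cₖ(P) fails. As above, we obtain a run of P and a labelling of it. Either the run is failing, or the labelling contains a label of width k+1. In the second case the run has width k+1, since its labelling is unique by Theorem 1(3).

Conversely, suppose that wd(P) > k. Choose a run of width greater than k with the fewest steps before closing. The empty run has width 0, so Theorem 1(4) shows that the chosen run has width k+1. The target can follow its labelling, set the bit, and abort after the last step.

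If instead wd(P) ≤ k and P can fail, the target follows a failing run as in Theorem 2. ∎

## C Proof of Optimality (Theorem 4)

**Part 1.** Suppose that wd(ρ) ≤ k. Use the relations of Tₖ, with the clock fixed to the time of each step. Accepted valuations are correct by Lemma 2. Every correct valuation gives a run of the same width, so it is accepted.

Put addresses, times and multiplicities in the tag. The relations only compare contents for equality, so the encoding is k-parametric. Writing all components as integers makes it (4k+1)-linear.

Conversely, take an exact k-parametric encoding. Give the epochs pairwise distinct values vₑ, and choose states that accept the resulting correct valuation. Let Gₑ contain all steps and those wires whose states contain vₑ outside the tag. Each wire belongs to at most k of these graphs.

Suppose that a component K of Gₑ contains a claimer of e but not its issuer. Choose an integer v′ that occurs neither in the valuation nor in any state outside the tags. Exchange vₑ and v′ at all steps of K and on all wires incident to K.

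A wire leaving K contains neither integer, so its state is unchanged. By invariance, all relations still hold. No input has changed, since only the issuer of e has input vₑ. The claimer's output has changed, so an incorrect valuation is accepted. This contradicts exactness.

The components of the issuers thus form a routing of congestion at most k, and Theorem 1(2) applies. If assignments have no output, the same argument still connects every *read* to the issuer of its epoch. ∎

For the remaining parts we use the theorem of Ginsburg and Spanier [8]: every Presburger-definable subset of ℤⁿ is a finite union of sets b + ℕp₁ + … + ℕpⱼ with b, pᵢ ∈ ℤⁿ. The version for ℤ follows from that for ℕ by splitting into orthants.

**Lemma 3.** *Let S ⊆ ℤᵐ × ℤᶜ be Presburger-definable. Suppose that for each v there is a u with (v, u) ∈ S, and that for each u there is at most one such v. Then m ≤ c.*

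*Proof.* Consider one set b + ℕp₁ + … + ℕpⱼ in a decomposition of S. Suppose that a rational combination of the pᵢ has u-component zero. After clearing denominators, it is the difference of two points of this set. Those points have the same u and hence the same v, so the combination is zero.

The span of the pᵢ therefore has dimension at most c. Projecting to v covers ℤᵐ by finitely many affine subspaces of dimension at most c. This requires m ≤ c. ∎

**Part 2.** By Theorem 1(3), there is a wire w such that m = wd(ρ) epochs cross U(w), unless the shape is empty. Let A consist of the steps that consume w or a descendant of w. Since the shape is flat and hint-free, w is the only wire between A and its complement.

For v ∈ ℤᵐ, take the correct valuation that gives the crossing epochs the values v and all other epochs the value 0. Let S contain (v, u) if this valuation is accepted with state u on w. This set is Presburger-definable, and every v occurs in it.

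Suppose that (v, u) and (v′, u) both belong to S. Use the first solution on A and the second on its complement. They agree on w, so the combined valuation is accepted and is therefore correct. Each crossing epoch has its issuer on one side and a claimer on the other. Hence v = v′, and Lemma 3 gives m ≤ d. ∎

**Part 3.** Let ρ have n steps. Repeat the argument in ρᴺ, separating all copies of A from the other steps. There are Nm crossing epochs. The cut contains N copies of w. It contains at most n−1 global edges, because the copies of each step are consecutive and lie on the same side.

Let u collect the states of all these edges. Lemma 3 gives Nm ≤ Nd + (n−1)g. Since N is arbitrary, m ≤ d. ∎

## D Proofs for the Ownership Disciplines

### D.1 Proof of Theorem 5

We apply Theorem 1(3). A cell written at most twice has at most two epochs, so consider a cell that respects borrowing.

Let U be exclusive. Suppose that two epochs e and f, with e earlier, are issued outside U and claimed inside U. The issuer of f is then a swap outside U between two accesses in U, contrary to (E1).

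Suppose instead that both are issued inside U and claimed outside U. An outside claimer of e then lies between two swaps in U, contrary to (E1) or (E2). At most one epoch of each kind crosses U. This settles the regions U(w).

Now consider a region V = U[e, p] of the cell, and let w = yₑ.p. The set U(w) is the disjoint union of the sets U(zₛ.p) over the claimers s of e. The region V is a union of some of them. It suffices to show that each epoch f crossing V also crosses U(w).

Otherwise, all terminals of f lie in U(w), and its issuer is a swap in U(w). No terminal of f precedes that swap. By (E3), none lies in U(zₛ.p) for a read s. At most one claimer s of e is a swap, so all terminals of f lie in a single set U(zₛ.p). That set is contained in V or disjoint from V. Hence f does not cross V, a contradiction. ∎

### D.2 The Upper Bounds of Theorem 6

Fix a cell allocated with lifetime α₀. The addition rules preserve the property that a type with r+s > 0 has lifetime at most α₀. All accesses to the cell therefore precede α₀, and we consider only such times. Let cur(t) be the epoch of the latest write before t.

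For the analysis, let a dropped wire persist until its lifetime ends, with its type evolving as usual. A wire is *present* if it has been produced and is either unconsumed or persisting.

**Balance.** Fix β < α₀. For a wire w produced before β, define its balance b(w) from its initial type. The balance is r+s if its lifetime is β, is −s if it lends until β, and is 0 otherwise.

Earlier endings of lifetimes do not change this quantity. It is additive in both addition rules, and it is zero for the result of `mkref`. Thus every step before β, other than a drop, preserves total balance.

Let K be a connected component of the subgraph formed by wires with nonzero balance. Sum the preservation equations over the non-drop steps of K before β. We obtain

  Σ { b(w) | w ∈ K is present just before β } = 0.  (3)

Just before β, a present wire with lifetime β lends nothing, so its balance equals its ownership. By (3), the ownership that disappears at β equals the ownership regained by lenders. Steps also preserve total ownership. The total ownership of present wires is therefore always 1.

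A wire's ownership never decreases while it is present, and a swap needs ownership 1. Hence only one epoch is current during the period in which a given wire has positive ownership.

**Routing.** Let a wire with initial type (α; r; β, s) carry the following epochs:

- the epoch that is current while it has positive ownership, if there is such a period;
- cur(α);
- cur(β), if s > 0.

Let Gₑ consist of the wires carrying e. We prove by induction on time that each present wire with positive ownership is connected to the issuer of the current epoch e within Gₑ.

After a write, the only such wire is its result x′, which is incident to the issuer. At a copy, read or hint, an output with positive ownership shares the step with an input that has positive ownership. A drop changes nothing.

At the end of β, consider a wire w that regains a positive loan. Its balance is negative. By (3), its component K contains a wire w′ of positive balance that is present just before β. The wire w′ has positive ownership at that time, so it is connected to the issuer by induction. Every wire of K carries cur(β). Hence w is connected to the issuer too.

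Every access has an operand with positive ownership. The components of the issuers therefore form a routing of congestion at most 3.

If nothing is lent, no wire regains a loan. The first of the three epochs then suffices, and the congestion is at most 1. ∎

### D.3 A Run of Width Three

**The program.** Open lifetimes, longest first, whose ends satisfy

  β₁ < … < β₉ < α₉ < … < α₀.

Allocate a cell with type (α₀; 1), issuing an epoch e₀, and split the reference into halves. Split the first half into u₀: (α₀; ¼; β₁, ¼) and y₀: (β₁; ¼). Lend all of the second half to v₁: (α₁; ½).

For i = 1, …, 8, execute the *block* in Fig. 4.

```
Bᵢ: (uᵢ, zᵢ) = copy vᵢ             uᵢ: (αᵢ; ¼; βᵢ₊₁, ¼)      zᵢ: (βᵢ₊₁; ¼)
Zᵢ: (qᵢ, yᵢ) = copy zᵢ             qᵢ: (βᵢ₊₁; 0; βᵢ, ¼)      yᵢ: (βᵢ; ¼)
Rᵢ: (pᵢ, vᵢ₊₁) = alias(uᵢ₋₁, yᵢ)   pᵢ: (αᵢ₋₁; 0; αᵢ₊₁, ½)    vᵢ₊₁: (αᵢ₊₁; ½)
```
**Fig. 4.** Block i. The operands of Rᵢ add up to (αᵢ₋₁; ½).

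Read each of u₀, …, u₈, v₁, …, v₉, z₁, …, z₈ and y₁, …, y₈ once, immediately after its creation. Each becomes a *link*: two wires with a read of e₀ between them.

The program finishes as follows.

1. Split u₈ into (α₈; 0; β₉, ¼) and (α₈; ¼). Lend all of the latter, and all of v₉, until β₁. Merge the two borrowers with y₀ by hints, obtaining (β₁; 1). Write through this reference, issuing e₁.
2. End β₁, …, β₉ in order, reading qᵢ just after βᵢ ends for i ≤ 8. The three lenders from the previous stage now have types (α₈; ¼), (α₈; ¼) and (α₉; ½).
3. Lend all of the first two until α₉, and merge their borrowers with the third. Write through the result, issuing e₂.
4. End α₉, …, α₀ in order, reading pᵢ just after αᵢ₊₁ ends for 1 ≤ i ≤ 8.

Every remaining reference is dropped as its lifetime ends. All splits and merges use the addition rules, all reads have positive ownership, and lifetimes end in the reverse order of their creation. The run is thus fractionally typed, and the program is typable in [20].

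**The graph.** Block i contains the path Bᵢ–Zᵢ–Rᵢ, formed by the links zᵢ and yᵢ. A dangling path at Zᵢ contains a read of e₁. A dangling path at Rᵢ contains a read of e₂. The block has four other links:

| | at Bᵢ | at Rᵢ |
|---|---|---|
| left | vᵢ | uᵢ₋₁ |
| right | uᵢ | vᵢ₊₁ |

The right links of block i are the left links of block i+1. All three writes lie outside the blocks.

**The obstruction.** Suppose that every read can be connected to the issuer of its epoch with congestion at most 2. For j = 1, 2, choose a minimal tree Hⱼ in the subgraph for eⱼ that connects its issuer to its reads.

By minimality, Hⱼ uses both wires of a link or neither. At least one wire of each link carries e₀, because of the read in its middle. Hence H₁ and H₂ share no link.

Say that a tree *passes* a block if it contains a path through that block from a left link to a right link. Suppose that it passes neither block i nor block i′, where i′ ≥ i+2. Its read in block i+1 is then disconnected from its issuer, which is impossible. The blocks that a tree does not pass are therefore confined to two consecutive indices.

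Removing two such pairs from eight blocks leaves at least four blocks in at most three intervals. So there are two consecutive blocks that both trees pass.

Consider any block i that both trees pass. Each tree uses exactly one left link and one right link. The tree H₁ must reach Zᵢ, so it uses zᵢ or yᵢ. Thus H₂ cannot use both of these links. By minimality it uses neither.

It follows that H₂ passes the block using either both outer links at Bᵢ or both outer links at Rᵢ. It must reach its read at Rᵢ, so it uses those at Rᵢ. Consequently H₁ uses both outer links at Bᵢ.

Apply this to consecutive blocks i and i+1 that both trees pass. The link vᵢ₊₁ joins Rᵢ to Bᵢ₊₁, so it belongs to both trees. This is a contradiction.

By Theorem 1(2) and Appendix D.2, the run has width exactly 3. This completes the proof of Theorem 6. ∎

The first assertion of Corollary 2 follows from Theorems 2 and 6. The obstruction used only connections from reads to issuers, so the proof of Theorem 4(1) gives the second assertion even when assignments have no output.
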